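# On the Optimal Number of Sweeps for Solving Monotone Differential Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of forward–backward sweeps needed to solve a monotone open-loop differential Nash game is determined. The games considered have compact convex control sets, convex and possibly nonsmooth control costs, a Lipschitz continuous control matrix that depends on time only, and a drift and state costs with Lipschitz continuous second derivatives. A modified sequential quadratic Hamiltonian scheme is proved to find a $\delta$-Nash equilibrium with $O(\delta^{-1/4})$ sweeps, and with $O(\delta^{-1/5})$ sweeps if the game also has a potential. The constants do not depend on the state dimension. Among deterministic methods with this property both orders are optimal, already for linear-quadratic games. Only sweeps are counted: the auxiliary problems of the scheme involve no state or adjoint equation and are assumed to be solved exactly.

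**Keywords** Differential Nash games · Sequential quadratic Hamiltonian method · Pontryagin maximum principle · Goh transformation · Information-based complexity

**Mathematics Subject Classification (2020)** 49N70 · 49M05 · 65K15 · 90C60 · 91A23

## 1 Introduction

Successive approximations schemes based on the Pontryagin maximum principle (PMP) alternate two operations. The first is a *sweep*, in which the state equation is integrated forward and the adjoint equations backward. The second is an update of the controls that uses the Hamiltonian. This strategy was developed by Krylov and Chernous'ko [13], and it was stabilised by Sakawa and Shindo [23] with a quadratic penalty. In the sequential quadratic Hamiltonian (SQH) method [5], the penalised update is separated from the sweep, so that the dynamics is needed only through complete solves.

Calà Campana and Borzì [7] extended the SQH method to open-loop Nash games with control constraints and $L^1$ costs. They showed that an acceptable penalty weight can be found, but gave no bound on the work needed to approach an equilibrium. Their last experiment, with very small control weights, takes several thousand iterations. This raises a question about the whole family of methods: how many sweeps does an equilibrium require?

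For monotone games, general-purpose methods give a first answer. Extragradient and anchored iterations need about $\delta^{-1}$ evaluations for accuracy $\delta$ [10, 19]; see [17] for their use in forward–backward systems. If the game has a convex potential, accelerated gradient methods need $O(\delta^{-1/2})$ evaluations [3, 21]. Neither order can be improved for arbitrary operators in a Hilbert space [18, 22], and we know of no better bounds for constrained differential games.

The purpose of this work is to show that the true orders are $\delta^{-1/4}$ and $\delta^{-1/5}$. We prove this for monotone games with dynamics $y'=f(t,y)+M(t)u$, where $M$ is Lipschitz continuous, the drift and the state costs have Lipschitz continuous second derivatives, and the control sets are compact and convex. The second order applies to potential games and hence to convex optimal control problems. If the game is $\mu$-strongly monotone, the equilibrium is approximated with $O(\mu^{-1/4}\log(1/\delta))$ and $O(\mu^{-1/5}\log(1/\delta))$ sweeps, respectively. None of the four exponents can be lowered by a deterministic method whose bound is independent of the state dimension.

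The closest earlier results exploit spectral decay or the shape of the feasible set. Liu et al. [15] minimise unconstrained quadratic functions with about $\min_j(j+\sqrt{\lambda_j/\mu})$ gradients, where $\lambda_j$ are the eigenvalues of the Hessian. In control problems one typically has $\lambda_j\sim j^{-2}$, which gives $\mu^{-1/4}$ instead of our $\mu^{-1/5}$. Loginov et al. [16] use extragradient steps as deep cuts and obtain the order $\delta^{-1/2}$, up to logarithms, for monotone problems on $\ell_1$ balls; see [6] for nonsmooth minimisation in such geometries.

Our main observation is that a differential game offers more than spectral decay. The part of the linearised game that causes the decay $j^{-2}$ is *local in time*. It is described by an $m\times m$ matrix function, where $m$ is the number of controls, and this function can be measured at all times at once with $m+1$ sweeps. What remains behaves like an operator with decay $j^{-3}$, and it is handled by cutting planes.

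Several of our tools are borrowed. The local part is isolated by Goh's transformation [12], and it is measured in the spirit of sparse Jacobian probing [9]. The cuts are those of hybrid projection methods [25], and the averaging uses accuracy certificates [20]. Our centre is a penalised Hilbert space variant of the inscribed ellipsoid centre [26]. Alternating descent steps with cuts is related to [14, 27], and the recursive regularisation is that of [1, 8]. The lower bound combines the classical chain construction [18, 22] with the freezing of coordinates used in discrepancy theory [4].

In Section 2, we formulate the games and define a sweep. In Section 3, we identify and measure the local part. Section 4 presents the scheme and proves the upper bounds, and Section 5 proves the lower bounds. Some remarks on the scope of the results conclude the paper.

## 2 PMP Characterization of Monotone Nash Games

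We consider two players and scale the time interval to $[0,1]$. The state $y(t)\in\mathbb R^n$ is governed by

$$
y'=f(t,y)+M_1(t)u_1+M_2(t)u_2,\qquad y(0)=y_0, \tag{1}
$$

where $u_i(t)\in K_i\subset\mathbb R^{m_i}$. We write $m=m_1+m_2$, $M=(M_1,M_2)$ and $K=K_1\times K_2$. The space $U=L^2(0,1;\mathbb R^m)$ has inner product $\langle\cdot,\cdot\rangle$, the symbol $\|\cdot\|$ denotes $L^2$ norms, and $U_{ad}=\{u\in U: u(t)\in K \text{ a.e.}\}$. Player $i$ minimises

$$
J_i(u)=\int_0^1\big(\ell_i(t,y)+\varphi_i(t,u_i)\big)\,dt+g_i(y(1)), \tag{2}
$$

where $y$ solves (1). The control costs $\varphi_i$ are bounded on $[0,1]\times K_i$, measurable in $t$ and continuous in $u_i$.

The Hamilton–Pontryagin functions are $\mathcal H_i=p_i\cdot(f+Mu)-\ell_i-\varphi_i$, and the adjoint equations read

$$
-p_i'=(\partial_yf)^\top p_i-\partial_y\ell_i,\qquad p_i(1)=-\partial_yg_i(y(1)). \tag{3}
$$

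Up to sign, the switching functions of the players form the operator

$$
F(u)=-\big(M_1^\top p_1,\;M_2^\top p_2\big).
$$

Its $i$th component is the gradient, with respect to $u_i$, of the state-dependent part of $J_i$.

We make the following assumptions, with a constant $L\ge1$ and with Euclidean operator norms.

**(A1)** The sets $K_i$ are compact and convex. The set $K$ lies in the ball of radius $L$ about the origin and contains the ball of radius $1/L$ about a point $\bar u$. The function $M$ is bounded by $L$ and $L$-Lipschitz.

**(A2)** All admissible trajectories exist and stay in an open convex set $\Omega$. On $[0,1]\times\Omega$, the function $f$ is continuous and $|f|\le L$. The first and second $y$-derivatives of $f,\ell_i,g_i$ are bounded by $L$ and $L$-Lipschitz in $(t,y)$.

**(A3)** There are $\nu,\mu\ge0$ such that $F+\nu I$ is monotone on $U_{ad}$ and the functions $\varphi_i(t,\cdot)-\frac{\nu+\mu}{2}|\cdot|^2$ are convex.

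A game satisfying (A3) is called *monotone*, and *$\mu$-strongly monotone* if $\mu>0$. Throughout, $C$ denotes constants that depend only on $L$ and $m$. The number $D=2L$ bounds the diameter of $U_{ad}$ in $L^2$ and in $L^\infty$.

Let $R(u)=\int_0^1(\varphi_1+\varphi_2)\,dt$ on $U_{ad}$ and $R=+\infty$ elsewhere, and put $G=F+\partial R$. The PMP conditions of both players amount to $0\in G(u)$. By Gronwall's inequality, $F$ is $C$-Lipschitz on $U_{ad}$. By (A3),

$$
\langle b-b',v-v'\rangle\ge\mu\|v-v'\|^2\qquad\text{for } b\in G(v),\ b'\in G(v'), \tag{4}
$$

and each $J_i$ is convex in $u_i$. Thus the zeros of $G$ are the Nash equilibria. One exists by the standard existence theorem for monotone variational inequalities on bounded sets.

As in [7], we use the Nikaido–Isoda function

$$
\psi(u,v)=J_1(u)-J_1(v_1,u_2)+J_2(u)-J_2(u_1,v_2).
$$

**Definition 1** A pair $u\in U_{ad}$ is a *$\delta$-Nash equilibrium* if $\operatorname{gap}(u):=\sup_{v\in U_{ad}}\psi(u,v)\le\delta$.

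Convexity in the players' own strategies gives

$$
\operatorname{gap}(u)\le D\|b\|\qquad\text{for } b\in G(u). \tag{5}
$$

The game has a *potential* $\Phi$ if $J_i-\Phi$ does not depend on $u_i$, $i=1,2$. Then

$$
\Phi(v)-\Phi(u)=J_1(v_1,u_2)-J_1(u)+J_2(v)-J_2(v_1,u_2), \tag{6}
$$

and $F$ is the gradient of $\Phi-R$. Under (A3), $\Phi$ is convex with modulus $\mu$, the elements of $G(v)$ are subgradients of $\Phi$, and

$$
\operatorname{gap}(u)\le2\,(\Phi(u)-\min\Phi). \tag{7}
$$

Monotone games include convex–concave zero-sum games. They also include games in which each player steers a separate linear system and the gradients of the state costs form monotone maps. The constrained games in the second and third experiments of [7] are monotone potential games once each cost is divided by its state weight. An optimal control problem is a potential game with an inactive second player.

**Definition 2** A *sweep* at $u$ is the solution of (1) and (3), together with the evaluation of $J_1(u)$ and $J_2(u)$.

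Our method knows $L$, $M$, $K$ and $\varphi_i$. It learns about $f$, $\ell_i$ and $g_i$ only through the values $F(u)$ and $J_i(u)$ at admissible controls. This is the information used by the SQH method.

## 3 The Local Part of the Switching Functions

Let $(Vs)(t)=\int_0^ts(\tau)\,d\tau$. Along the state and adjoint functions of $u\in U_{ad}$, we set $A=\partial_yf$ and $Q_i=-\partial^2_{yy}\mathcal H_i$, and we define

$$
q_u(t)=\begin{pmatrix}M_1^\top Q_1M\\ M_2^\top Q_2M\end{pmatrix}\in\mathbb R^{m\times m}.
$$

For $s\in U$, let $\zeta_i(t)=\int_0^tM_i'\,Vs_i\,d\tau$ and

$$
N(s)^2=|Vs(1)|^2+|V^2s(1)|^2+\|V^2s\|^2+\sum_{i=1}^2\big(|\zeta_i(1)|^2+\|\zeta_i\|^2\big).
$$

The seminorm $N$ depends on $M$ only. The next proposition shows that $V^*q_uV$ is the leading part of the derivative of $F$.

**Proposition 3.1** *Assume (A1) and (A2), let $u,v\in U_{ad}$, and put $s=v-u$. Then $q_u$ is bounded by $C$ and $C$-Lipschitz in $t$, and $\|q_v-q_u\|_\infty\le C\|Vs\|_\infty$. For all $h\in U$,*

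$$
\begin{aligned}
&\big|\langle F(v)-F(u),h\rangle-\langle q_uVs,Vh\rangle\big|\\
&\quad\le C\big(N(s)N(h)+\|V^2s\|\|Vh\|+\|Vs\|\|V^2h\|+\|Vs\|_\infty\|Vs\|\|Vh\|\big).
\end{aligned} \tag{8}
$$

*Proof* The functions $y'$, $p_i$ and $p_i'$ are bounded by $C$. Hence $A$, $Q_i$ and $q_u$ are bounded and Lipschitz in $t$. From

$$
\int_0^tMs\,d\tau=M(t)Vs(t)-\zeta_1(t)-\zeta_2(t)
$$

and Gronwall's inequality, the states of $u$ and $v$ differ by at most $C\|Vs\|_\infty$. The same then holds for the adjoints and, by (A2), for $q_u$ and $q_v$.

For $h\in U$, let $\xi_h$ solve $\xi'=A\xi+Mh$, $\xi(0)=0$, and write $h^1=(h_1,0)$, $h^2=(0,h_2)$. Differentiating (1) and (3) in the direction $s$ and integrating by parts, we find that the derivative of $\langle F,h\rangle$ at $u$ is

$$
\mathcal D_u(s,h)=\sum_{i=1}^2\Big(\int_0^1Q_i\xi_s\cdot\xi_{h^i}\,dt+\partial^2_{yy}g_i(y(1))\,\xi_s(1)\cdot\xi_{h^i}(1)\Big).
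$$

We apply Goh's transformation $\xi_s=MVs+\chi_s$. Then $\chi_s'=A\chi_s+(AM-M')Vs$ and $\chi_s(0)=0$, so that

$$
\chi_s(t)=\int_0^tA\chi_s\,d\tau+(AMV^2s)(t)-\int_0^t(AM)'V^2s\,d\tau-\zeta_1(t)-\zeta_2(t).
$$

Gronwall's inequality yields

$$
\|\chi_s\|+|\chi_s(1)|+|\xi_s(1)|\le CN(s),\qquad \|\chi_s'\|\le C\big(N(s)+\|Vs\|\big).
$$

The same estimates hold for $h^i$, and $N(h^i)\le N(h)$.

Now insert the transformation in $\mathcal D_u$. The integrals that contain no $\chi$ add up to $\langle q_uVs,Vh\rangle$. The terminal terms and the integrals with two factors $\chi$ are bounded by $CN(s)N(h)$. For a mixed term, we have

$$
\begin{aligned}
\int_0^1Q_iMVs\cdot\chi_{h^i}\,dt={}&\big(Q_iMV^2s\cdot\chi_{h^i}\big)(1)-\int_0^1(Q_iM)'V^2s\cdot\chi_{h^i}\,dt\\
&-\int_0^1Q_iMV^2s\cdot\chi_{h^i}'\,dt,
\end{aligned}
$$

which is bounded by $C(N(s)N(h)+\|V^2s\|\|Vh\|)$. The other mixed term is treated in the same way, with $s$ and $h$ exchanged.

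Finally, $\langle F(v)-F(u),h\rangle=\int_0^1\mathcal D_{u+\theta s}(s,h)\,d\theta$. Replacing $q_{u+\theta s}$ by $q_u$ produces the last term in (8). □

For an integer $k\ge1$, we introduce the norm

$$
\|s\|_k^2=\langle B_ks,s\rangle:=k^{-3}\|s\|^2+k^{-1}\|Vs\|^2+k\|V^2s\|^2+N(s)^2 \tag{9}
$$

and its dual norm $\|b\|_*=\langle B_k^{-1}b,b\rangle^{1/2}$. We write $B_k=k^{-3}(I+W_k)$.

**Lemma 3.2** *The operator $W_k\ge0$ is of trace class, and $\log\det(I+W_k)\le C_1k$ with $C_1=C_1(L,m)$.*

*Proof* We use the inequalities $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$ and $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ for singular values [24]. Since $s_j(V)\le m/j$, we have $s_j(V^2)\le Cj^{-2}$.

Further, $N(s)^2=|Vs(1)|^2+\|ZVs\|^2$, where $Z$ collects the integral operators with kernels $I$, $M_1'$, $M_2'$ and their values at $t=1$. The Hilbert–Schmidt norm of $Z$ is at most $C$, for every $n$, because $M'$ has $m$ columns of length at most $L$. Therefore $s_j(Z)\le Cj^{-1/2}$ and $s_j(ZV)\le Cj^{-3/2}$. The form $|Vs(1)|^2$ has rank $m$ and norm one.

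It follows that $s_j(W_k)\le C\beta(j/k)$, where $\beta(x)=x^{-2}+x^{-3}+x^{-4}$. Hence

$$
\log\det(I+W_k)\le k\int_0^\infty\log(1+C\beta(x))\,dx,
$$

and the integral is finite. □

Next, we measure $q_u$ by sweeps. Divide $[0,1]$ into cells $I$ of length $\tau=k^{-2}$, and let $\omega_I(t)=\sin(2\pi t/\tau)$ on $I$ and $\omega_I=0$ elsewhere. For each unit vector $e_j\in\mathbb R^m$, put $d_{I,j}=\int_I\omega_IM'e_j\,dt$. Choose signs $\sigma_{I,j}$ from left to right so that $\sigma_{I,j}d_{I,j}$ has a nonpositive inner product with the sum of the preceding terms. Since $|d_{I,j}|\le L\tau$, all partial sums have length at most $L\sqrt\tau$. Define

$$
u^\circ=\Big(1-\frac1k\Big)u+\frac1k\,\bar u,\qquad a=\frac{\tau}{2\pi kL},\qquad s^j=a\sum_I\sigma_{I,j}\,\omega_I'\,e_j .
$$

The ball of radius $1/(kL)$ about $u^\circ(t)$ lies in $K$, so $u^\circ+s^j\in U_{ad}$. With $m+1$ sweeps we obtain the piecewise constant matrix function

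$$
\tilde q_{lj}\big|_I=\frac{2\sigma_{I,j}}{a\tau}\,\big\langle F(u^\circ+s^j)-F(u^\circ),\ \omega_I'e_l\big\rangle . \tag{10}
$$

**Proposition 3.3** *Assume (A1)–(A3). There is $C_0=C_0(L,m)\ge1$ such that, for all $k\ge1$ and $u\in U_{ad}$, the operator $\mathcal Q=V^*\tilde qV$ has the following properties.*

*(a) If $v\in U_{ad}$ and $\|v-u\|_k\le Dk^{-2}$, then $\|F(v)-F(u)-\mathcal Q(v-u)\|_*\le C_0\|v-u\|_k$.*

*(b) For all $s\in U$, $\langle\mathcal Qs,s\rangle+\nu\|s\|^2\ge-C_0\|s\|_k^2$.*

*Proof* We first apply (8) at $u^\circ$ with $s=s^j$ and $h=\omega_I'e_l$. The functions $\omega_I$ have mean zero and vanish at the ends of their cells. Together with the choice of signs, this gives

$$
\|Vs\|_\infty\le a,\qquad\|V^2s\|\le a\tau,\qquad N(s)\le Ca\sqrt\tau,
$$

$$
\|Vh\|\le\sqrt\tau,\qquad\|V^2h\|\le\tau^{3/2},\qquad N(h)\le C\tau .
$$

Since $a\le\tau$, the right-hand side of (8) is at most $Ca\tau^{3/2}$. Moreover,

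$$
\langle q_{u^\circ}Vs,Vh\rangle=a\sigma_{I,j}\int_I(q_{u^\circ})_{lj}\,\omega_I^2\,dt,\qquad \int_I\omega_I^2\,dt=\frac\tau2 .
$$

Thus $\tilde q$ differs on each cell by at most $C\sqrt\tau=C/k$ from a weighted mean of $q_{u^\circ}$. By Proposition 3.1, $\tilde q$ is then uniformly within $C/k$ of both $q_{u^\circ}$ and $q_u$. In view of (9), exchanging any two of these matrices changes $\langle qVs,Vh\rangle$ by at most $C\|s\|_k\|h\|_k$, for arbitrary $s,h\in U$.

For arbitrary $s$, we also have $\|Vs\|_\infty^2\le2\|s\|\|Vs\|\le2k^2\|s\|_k^2$. Hence the right-hand side of (8) is at most

$$
C\big(1+k^2\|s\|_k\big)\|s\|_k\|h\|_k . \tag{11}
$$

This proves (a).

For (b), let $s$ be bounded, so that $u^\circ+\theta s\in U_{ad}$ for small $\theta>0$. By (A3),

$$
\langle F(u^\circ+\theta s)-F(u^\circ),\theta s\rangle\ge-\nu\theta^2\|s\|^2 .
$$

Apply (8) and (11), divide by $\theta^2$, and let $\theta\to0$. We obtain (b) with $q_{u^\circ}$ in place of $\tilde q$, and therefore (b) itself. Bounded functions are dense in $U$. □

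## 4 The SQH Scheme with Cutting Planes

In this section, (A1)–(A3) are assumed and $\kappa=3C_0$. The SQH update of [7] solves $0\in F(u)+2\epsilon(v-u)+\partial R(v)$. We add the local term $\mathcal Q$ and measure the penalty in the norm (9).

---

**Algorithm 1** Modified SQH update. Input: $u\in U_{ad}$, $k\ge1$ and $0<r\le Dk^{-2}$.

1. Compute $F(u)$, and compute $\mathcal Q=V^*\tilde qV$ from (10).
2. Find $v\in U_{ad}$ and $\epsilon\ge2C_0$ such that $\|v-u\|_k\le r$, with $\epsilon=2C_0$ if $\|v-u\|_k<r$, and
$$0\in F(u)+(\mathcal Q+\epsilon B_k)(v-u)+\partial R(v).$$
3. Compute $F(v)$. Return $v$ and $b=F(v)-F(u)-(\mathcal Q+\epsilon B_k)(v-u)$.

---

**Proposition 4.1** *Algorithm 1 is well posed and uses $m+3$ sweeps. Its output satisfies $b\in G(v)$ and*

$$
\langle b,u-v\rangle\ge r\|b\|_*-\kappa r^2. \tag{12}
$$

*Proof* By Proposition 3.3(b), the affine map $v\mapsto F(u)+(\mathcal Q+2C_0B_k)(v-u)+\nu v$ is strongly monotone and Lipschitz. The function $R-\frac\nu2\|\cdot\|^2$ is convex and lower semicontinuous. The associated variational inequality on the ball $\|v-u\|_k\le r$ therefore has a unique solution.

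The point $u$ is interior to this ball and belongs to the domain of $R$, so the sum rule for subdifferentials applies [2]. At a boundary point $v$, the normal cone of the ball is generated by $B_k(v-u)$. This gives $\epsilon$ as in Step 2, and then $b\in G(v)$.

Let $s=v-u$. By Proposition 3.3(a), $b=e-\epsilon B_ks$ with $\|e\|_*\le C_0r$. Hence

$$
\langle b,u-v\rangle\ge\epsilon\|s\|_k^2-C_0r^2,\qquad r\|b\|_*\le\epsilon r\|s\|_k+C_0r^2 .
$$

The quantity $\epsilon\|s\|_k(r-\|s\|_k)$ vanishes if $\|s\|_k=r$, and it is at most $C_0r^2/2$ otherwise. Thus (12) follows. □

We store the vectors $b$ as cuts and use them to select the next point. Fix $k$, an anchor $u^0\in U_{ad}$ and a radius $\rho\in(0,D]$. Let $\vartheta(x)=x-1-\log x$ and $\|b\|_\Sigma=\langle\Sigma b,b\rangle^{1/2}$. Given cuts $(c^l,b^l)$, $0\le l<j$, consider the problem

$$
\begin{aligned}
&\min\ \mathcal E(c,\Sigma):=k\rho^{-2}\|c-u^0\|^2+\operatorname{tr}\vartheta(\Sigma)\\
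&\text{s.t. } c\in U_{ad},\qquad\langle b^l,c^l-c\rangle\ge\rho k^{-1/2}\|b^l\|_\Sigma\quad(0\le l<j),
\end{aligned} \tag{13}
$$

where $\Sigma$ is symmetric positive definite and $\Sigma-I$ is of trace class. We denote its value by $\Psi_j$, with $\Psi_j=\infty$ if it is infeasible. The *centre* $c^j$ is the first component of a minimiser. Note that $\Psi_0=0$ and $c^0=u^0$.

Let $P$ be the orthogonal projection onto the span of the $b^l$. Replacing $\Sigma$ by $P\Sigma P+I-P$ does not change the constraints. It does not increase $\mathcal E$ either, by Jensen's inequality in an eigenbasis of $P\Sigma P$ and because $\vartheta\ge0$. Hence $\Sigma$ can be taken to be a matrix of order at most $j$, extended by the identity. Problem (13) is convex in $(c,\Sigma^{1/2})$, and its minimum is attained whenever it is feasible.

**Proposition 4.2** *(a) If a cut $(c^j,b^j)$ with $b^j\ne0$ is added at the centre $c^j$, then $\Psi_{j+1}\ge\Psi_j+1/5$.*

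*(b) If some $w\in U_{ad}$ satisfies $\|w-u^0\|\le\rho$ and*

$$
\langle b^l,c^l-w\rangle\ge\rho k^{-2}\|b^l\|_*\qquad(0\le l<j), \tag{14}
$$

*then $\Psi_j\le(1+C_1)k$.*

*Proof* For (b), take $\Sigma=(I+W_k)^{-1}=k^{-3}B_k^{-1}$. By (14), the pair $(w,\Sigma)$ is feasible. Moreover, $\operatorname{tr}\vartheta(\Sigma)\le\log\det(I+W_k)\le C_1k$.

For (a), we may assume $\Psi_{j+1}<\infty$ and, after scaling, $\rho k^{-1/2}=1$. Let $(c,\Sigma)$ with $c=c^j$ and $(c',\Sigma')$ be minimisers before and after the new cut. Put $b=b^j$, $\bar c=(c+c')/2$ and $d=(c-c')/2$. The new constraint says that $2\langle b,d\rangle\ge\|b\|_{\Sigma'}$.

We regard $\Sigma$ and $\Sigma'$ as matrices on the span of $b^0,\dots,b^j,d$. By simultaneous diagonalisation, $\Sigma=XX^\top$ and $\Sigma'=X\Lambda^2X^\top$ with $\Lambda$ diagonal and positive. We construct $\bar\Sigma$ such that $(\bar c,\bar\Sigma)$ satisfies the old constraints and

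$$
\mathcal E(\bar c,\bar\Sigma)\le\tfrac12(\Psi_j+\Psi_{j+1})-\log\tfrac98 . \tag{15}
$$

The left-hand side is at least $\Psi_j$, and $2\log\frac98>\frac15$. Thus (15) proves the claim.

*Case 1: $\|b\|_{\Sigma'}<\frac12\|b\|_\Sigma$.* Some diagonal entry $\lambda_i$ of $\Lambda$ is then less than $1/2$. Take $\bar\Sigma=\frac14X(I+\Lambda)^2X^\top$. The old constraints hold by the triangle inequality, and $\operatorname{tr}\bar\Sigma\le\frac12(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')$. Further,

$$
\log\det\bar\Sigma-\tfrac12\big(\log\det\Sigma+\log\det\Sigma'\big)=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}\ge\log\tfrac98 .
$$

With the convexity of $\|c-u^0\|^2$, this gives (15).

*Case 2: $\|b\|_{\Sigma'}\ge\frac12\|b\|_\Sigma$.* Put $\Gamma=X\Lambda X^\top$ and $\bar\Sigma=\Gamma+dd^\top$. The Cauchy–Schwarz inequality gives $\|z\|_\Gamma^2\le\|z\|_\Sigma\|z\|_{\Sigma'}$ for all $z$. For $l<j$, let $\alpha=\langle b^l,c^l-c\rangle$ and $\alpha'=\langle b^l,c^l-c'\rangle$. Both numbers are nonnegative, and

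$$
\langle b^l,c^l-\bar c\rangle^2=\alpha\alpha'+\langle b^l,d\rangle^2\ge\|b^l\|_{\bar\Sigma}^2 .
$$

So the old constraints hold.

Next, $\|\bar c-u^0\|^2+\|d\|^2$ is the mean of $\|c-u^0\|^2$ and $\|c'-u^0\|^2$. Likewise, $\operatorname{tr}\Gamma$ is at most the mean of the two traces, and $\log\det\Gamma$ is the mean of the two log-determinants. Finally, $\det\bar\Sigma=(1+\langle\Gamma^{-1}d,d\rangle)\det\Gamma$, where

$$
\langle\Gamma^{-1}d,d\rangle\ge\frac{\langle b,d\rangle^2}{\|b\|_\Gamma^2}\ge\frac{\|b\|_{\Sigma'}}{4\|b\|_\Sigma}\ge\frac18 .
$$

Again (15) follows. □

One cycle of the scheme is as follows.

---

**Algorithm 2** Cycle for monotone games. Input: $u^0$, $\rho$, $k$. Set $j=0$.

1. Solve (13). If $\Psi_j>(1+C_1)k$, go to Step 3.
2. Apply Algorithm 1 at $c^j$ with $r=\rho k^{-2}$, obtaining $(v^j,b^j)$. If $b^j=0$, return $\bar v=v^j$. Otherwise store the cut $(c^j,b^j)$, increase $j$ by one, and go to Step 1.
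3. Find weights $\lambda_l\ge0$ with sum one that minimise
$$\max\Big\{\sum_{l<j}\lambda_l\langle b^l,v^l-w\rangle:\ w\in U_{ad},\ \|w-u^0\|\le\rho\Big\}.$$
Return $\bar v=\sum_{l<j}\lambda_lv^l$.

---

**Proposition 4.3** *Algorithm 2 stops after at most $Ck$ sweeps. If $u^*$ is an equilibrium with $\|u^*-u^0\|\le\rho$, then*

$$
\mu\|\bar v-u^*\|^2\le\kappa\rho^2k^{-4}. \tag{16}
$$

*In a potential game, also $\Phi(\bar v)-\Phi(u^*)\le\kappa\rho^2k^{-4}$.*

*Proof* By Proposition 4.2(a), at most $5(1+C_1)k+1$ cuts are stored. If some $b^j=0$, then $v^j$ is an equilibrium and the claims hold.

Otherwise, by Proposition 4.2(b), each $w\in U_{ad}$ with $\|w-u^0\|\le\rho$ violates (14) for some $l$. For this $l$, inequality (12) gives

$$
\langle b^l,v^l-w\rangle=\langle b^l,c^l-w\rangle-\langle b^l,c^l-v^l\rangle<\kappa r^2 .
$$

By the minimax theorem, the optimal value in Step 3 is at most $\kappa r^2$. In particular,

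$$
\sum_l\lambda_l\langle b^l,v^l-u^*\rangle\le\kappa\rho^2k^{-4}.
$$

Each inner product is at least $\mu\|v^l-u^*\|^2$ by (4). In a potential game, it is also at least $\Phi(v^l)-\Phi(u^*)$. Jensen's inequality completes the proof. □

For potential games, we use a descent test as in the SQH method. The difference is that a rejected update is kept as a cut.

---

**Algorithm 3** Cycle for potential games. Input: $u^0$, $\rho$, $k$ and $x\in U_{ad}$. Set $j=0$ and $r=\rho k^{-3}$.

1. Solve (13). If $\Psi_j>(1+C_1)k$, return $x$.
2. Apply Algorithm 1 at $u=(1-\frac1k)x+\frac1kc^j$, obtaining $(v,b)$. If $b=0$, return $v$.
3. Evaluate $\Phi(v)-\Phi(x)$ by (6). If it is at most $-\kappa r^2$, set $x=v$. Otherwise store the cut $(c^j,b)$ and increase $j$ by one. Go to Step 1.

---

**Proposition 4.4** *Let the game have a potential, and let $u^*$ be an equilibrium with $\|u^*-u^0\|\le\rho$. Suppose that the input satisfies $\Phi(x)-\Phi(u^*)\le64\kappa\rho^2k^{-5}$. Then Algorithm 3 stops after at most $Ck$ sweeps, and its output $\hat x$ satisfies $\Phi(\hat x)-\Phi(u^*)\le2\kappa\rho^2k^{-5}$.*

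*Proof* An accepted update lowers $\Phi$ by at least $\kappa\rho^2k^{-6}$, so there are at most $64k$ of them. There are at most $Ck$ cuts, as before. The case $b=0$ is clear.

Suppose that the output violates the bound. Since $\Phi(x)$ never increases, we then have $\Phi(x)-\Phi(u^*)>2k\kappa r^2$ throughout the cycle. Consider a rejected update. By (12) and the subgradient inequality,

$$
\begin{aligned}
\tfrac1k\langle b,c^j-u^*\rangle
&=\langle b,u-v\rangle+\big(1-\tfrac1k\big)\langle b,v-x\rangle+\tfrac1k\langle b,v-u^*\rangle\\
&\ge r\|b\|_*-\kappa r^2+\big(\Phi(v)-\Phi(x)\big)+\tfrac1k\big(\Phi(x)-\Phi(u^*)\big)\\
&\ge r\|b\|_* .
\end{aligned}
$$

As $kr=\rho k^{-2}$, the point $u^*$ satisfies (14) for every stored cut. By Proposition 4.2(b), the algorithm cannot have stopped in Step 1, which is a contradiction. □

We can now state the main result.

**Theorem 4.5** *Assume (A1)–(A3), and let $0<\delta\le1/2$. There are deterministic methods, built from Algorithms 1–3 with exactly solved auxiliary problems, that have the following properties. The constant $C$ depends only on $L$ and $m$.*

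*(a) At most $C\delta^{-1/4}$ sweeps give a $\delta$-Nash equilibrium $\hat u$ and a PMP residual $\hat b\in G(\hat u)$ with $\|\hat b\|\le\delta$.*

*(b) If the game has a potential, at most $C\delta^{-1/5}$ sweeps give a $\delta$-Nash equilibrium $\hat u$ with $\Phi(\hat u)-\min\Phi\le\delta$.*

*(c) If the game is $\mu$-strongly monotone with a known $\mu\in(0,1]$, at most $C\mu^{-1/4}\log(1/\delta)$ sweeps give a point within $L^2$ distance $\delta$ of the unique equilibrium. If the game also has a potential, $C\mu^{-1/5}\log(1/\delta)$ sweeps suffice.*

*Proof* (a) Let $k=2^S$ and, for $0\le j\le S$, put

$$
k_j=2^{-j}k,\qquad\mu_j=2^{10}\kappa k_j^{-4}=16^j\mu_0,\qquad\rho_j=32^{-j}D .
$$

Start from any $w^0\in U_{ad}$. Given $w^0,\dots,w^j$, define

$$
G_j=G+\sum_{l=0}^j\mu_l(\,\cdot-w^l).
$$

This is the operator of a $\mu_j$-strongly monotone game with the same $F$ and modified control costs. Let $z^j$ be its zero. Let $w^{j+1}$ be the output of Algorithm 2 for this game, with input $(w^j,\rho_j,k_j)$. All stages together use at most $C\sum_jk_j\le2Ck$ sweeps.

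We have $\|w^0-z^0\|\le\rho_0$. If $\|w^j-z^j\|\le\rho_j$, then (16) gives $\|w^{j+1}-z^j\|\le\rho_j/32$. For $j<S$, we have $\mu_{j+1}(w^{j+1}-z^{j+1})\in G_j(z^{j+1})$ and $0\in G_j(z^j)$. Monotonicity yields $\langle w^{j+1}-z^{j+1},z^{j+1}-z^j\rangle\ge0$, and hence

$$
\|w^{j+1}-z^{j+1}\|^2+\|z^{j+1}-z^j\|^2\le\|w^{j+1}-z^j\|^2\le\rho_{j+1}^2 .
$$

This closes the induction, and it shows that $\|z^S-w^j\|\le2\rho_j$ for $j\le S$.

Put $z=z^S$ and $w=w^{S+1}$. Then $b^*=\sum_{j\le S}\mu_j(w^j-z)$ belongs to $G(z)$, and

$$
\|b^*\|\le2D\mu_0\sum_{j\ge0}2^{-j}\le Ck^{-4},\qquad\|w-z\|\le Dk^{-5}.
$$

We finish with one ordinary SQH update,

$$
\hat u=(I+\partial R)^{-1}(w-F(w)),\qquad \hat b=F(\hat u)-F(w)+w-\hat u\in G(\hat u).
$$

We have $z=(I+\partial R)^{-1}(z-F(z)+b^*)$, the resolvent is nonexpansive, and $F$ is Lipschitz. Therefore $\|\hat u-z\|\le Ck^{-4}$ and $\|\hat b\|\le C\|\hat u-w\|\le Ck^{-4}$. By (5), it suffices to choose $k$ of order $\delta^{-1/4}$.

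(b) Let $\|u^0-u^*\|\le\rho$, which always holds for $\rho=D$. Algorithm 2 with $k=1$ gives a point whose potential exceeds the minimum by at most $\kappa\rho^2$. Now apply Algorithm 3 with the parameters $2,4,\dots,k$, keeping $u^0$ and $\rho$, and pass each output to the next cycle. The conclusion of Proposition 4.4 for one cycle is its hypothesis for the next. Thus $Ck$ sweeps give

$$
\Phi(\hat u)-\min\Phi\le2\kappa\rho^2k^{-5}. \tag{17}
$$

Take $\rho=D$ and $k$ of order $\delta^{-1/5}$, and use (7).

(c) By (16), a cycle with $k^4\ge4\kappa/\mu$ replaces the distance bound $\rho$ by $\rho/2$. In a potential game, (17) with $k^5\ge16\kappa/\mu$ does the same, because $\frac\mu2\|\hat u-u^*\|^2\le\Phi(\hat u)-\min\Phi$. Start with $\rho=D$ and restart $\lceil\log_2(D/\delta)\rceil$ times. □

## 5 Lower Bounds

We now allow a method much more information. It may know all data except the terminal costs, it may request sweeps at arbitrary $u\in U$, and it receives the full functions $y,p_1,p_2$ and both cost values. It must be deterministic and return an element of $U_{ad}$.

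**Theorem 5.1** *Let $k\ge1$, and consider any such method that uses at most $k$ sweeps. There are linear-quadratic games that satisfy (A1)–(A3), with $L=2$, $m_1=m_2=1$ and $n=8(k+1)$, for which the output $\hat u$ satisfies*

*(a) $\operatorname{gap}(\hat u)\ge2^{-15}(k+1)^{-4}$, the game being zero-sum;*

*(b) $\operatorname{gap}(\hat u)\ge2^{-17}(k+1)^{-5}$, the game having a potential.*

*Moreover, in Theorem 4.5(c) the exponents $1/4$ and $1/5$ cannot be replaced by smaller ones.*

*Proof* Put $\bar k=k+1$ and $d=4\bar k$. Let $K_i=[-1,1]$, let $f$, $\ell_i$ and $\varphi_i$ vanish, and let $y=(y_1,y_2)\in\mathbb R^d\times\mathbb R^d$ satisfy

$$
y_i'=B(t)u_i,\qquad y_i(0)=0 .
$$

On the $l$th of $d$ equal subintervals, $B(t)$ is the $l$th unit vector times the distance from $t$ to the nearer end of the subinterval. Thus $B$ is bounded by one and 1-Lipschitz. The vectors

$$
x=4d^2y_1(1),\qquad z=4d^2y_2(1)
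$$

range exactly over the cube $[-1,1]^d$ as $u_1$ and $u_2$ range over the admissible controls. Put $\gamma=(4d^2)^{-2}=2^{-12}\bar k^{-4}$.

Given orthonormal vectors $\eta_1,\dots,\eta_{\bar k}\in\mathbb R^d$, write $x_{(j)}=x\cdot\eta_j$ for $j\ge1$ and $x_{(0)}=1/2$. Define the affine map

$$
\mathcal A(x)=\frac12\sum_{j=1}^{\bar k}\big(x_{(j)}-x_{(j-1)}\big)\eta_j ,
$$

whose linear part has norm at most one. We take

$$
g_1=-g_2=\gamma\,\mathcal A(x)\cdot z\quad\text{in case (a)},\qquad g_1=g_2=\frac\gamma2|\mathcal A(x)|^2\quad\text{in case (b)}.
$$

As functions of $y$, these costs have constant Hessians of norm at most one. Assumptions (A1)–(A3) hold with $L=2$, $\nu=\mu=0$, and $\Omega$ the open unit ball.

We choose the $\eta_j$ while the method runs. We may assume that it makes exactly $k$ requests, and we regard its output as request number $\bar k$. Let $(x^j,z^j)$ be the scaled terminal state of request $j$, which does not depend on the costs. After this request, choose a unit vector $\eta_j$ that

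- is orthogonal to $\eta_1,\dots,\eta_{j-1}$ and to $x^1,z^1,\dots,x^j,z^j$;
- vanishes in each coordinate where $\eta_1+\dots+\eta_{j-1}$ has modulus at least one.

The sum $\eta_1+\dots+\eta_{j-1}$ has squared length $j-1$, so there are at most $j-1$ such coordinates. We have imposed at most $4j-2<d$ linear conditions, and $\eta_j$ exists.

By construction, $x^j$ and $z^j$ are orthogonal to all $\eta_l$ with $l\ge j$. Hence the values and gradients of $g_1,g_2$ at request $j$ depend only on $\eta_1,\dots,\eta_j$. The same holds for the adjoints, which are constant in time. All answers can therefore be given when requested, and they agree with the final game.

Let $x^*=\frac12(\eta_1+\dots+\eta_{\bar k})$. A coordinate of the partial sums changes by at most one per step, and it is frozen once its modulus reaches one. Thus $\pm x^*\in[-1,1]^d$. Also $\mathcal A(x^*)=0$. For the output $(\hat x,\hat z)$, we have $\hat x_{(\bar k)}=0$, and the sum telescopes:

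$$
\mathcal A(\hat x)\cdot x^*=\tfrac14\big(\hat x_{(\bar k)}-\hat x_{(0)}\big)=-\tfrac18 .
$$

In case (a), let the first player deviate to $x^*$ and the second to $-x^*$. This gives

$$
\operatorname{gap}(\hat u)\ge\gamma\big(-\mathcal A(\hat x)\cdot x^*-\mathcal A(x^*)\cdot\hat z\big)=\frac\gamma8 .
$$

In case (b), $|x^*|^2=\bar k/4$ implies $|\mathcal A(\hat x)|^2\ge1/(16\bar k)$. Hence the first player gains at least $\gamma/(32\bar k)$ by deviating to $x^*$. This proves (a) and (b).

For the last assertion, let $2\mu$ be the bound in (a) or (b), and repeat the construction with $\varphi_i=\frac\mu2u_i^2$. The game is now $\mu$-strongly monotone. The function $\psi$ changes by at most $\mu$, so $\operatorname{gap}(\hat u)\ge\mu$. The gap is $C$-Lipschitz on $U_{ad}$ and vanishes at the equilibrium $u^*$. Therefore $\|\hat u-u^*\|\ge\mu/C$.

The accuracy $\delta=\mu/(2C)$ thus requires more than $k$ sweeps, where $k$ is of order $\mu^{-1/4}$ in case (a) and $\mu^{-1/5}$ in case (b). As $k\to\infty$, this excludes any bound of the form $C\mu^{-\alpha}\log(1/\delta)$ with a smaller exponent $\alpha$. □

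In case (b), the second player has no influence on the cost. The lower bound therefore applies to convex optimal control problems with one scalar control.

## 6 Conclusion

For monotone differential Nash games satisfying (A1)–(A3), the best deterministic dimension-independent bound on the number of sweeps has order $\delta^{-1/4}$. For potential games in this class, it has order $\delta^{-1/5}$. Both orders are attained with the first-order information that the SQH method already computes. The gain comes from measuring the time-local part of the game and from storing updates as cuts.

These results concern the number of exact sweeps. The auxiliary problems are convex or strongly monotone, but they are not pointwise in time and they cost much more than an SQH update. The measurement (10) requires a time resolution of order $k^{-2}$, although it can be skipped when $q_u$ is evaluated directly from second derivatives of the Hamiltonians. No numerical performance is claimed.

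The lower bound uses a state dimension that grows with $k$ and a control matrix that is only Lipschitz continuous. Faster rates may hold in fixed dimension or for smoother $M$. The theorems do not cover games that violate (A3), and we do not assert (A3) for the fourth experiment of [7].
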